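# Representational limits to parallel processing in gain-controlled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that shares a few representations among many tasks can run only some of those tasks at once. Existing bounds assume binary wiring and all-or-none interference, and leave open whether better weights, graded control or depth can evade the tradeoff. Here we determine the tradeoff for linear networks with arbitrary fixed real weights. Control sets a real gain on each hidden unit, and a task succeeds if its own stimulus supplies a fixed fraction of the response variance. Take $N$ stimulus and $N$ response dimensions, each involved in $d$ tasks, and a random request of $\gamma\le N/4$ tasks with distinct stimuli and responses. The best network with one layer of $H\ge N$ hidden units performs $\Theta(\min\{\gamma,\sqrt{\gamma H/d}\})$ of them on average, whatever the topology of the task graph. When all $N^2$ tasks are possible, the optimum for a fixed number $L$ of hidden layers, of widths $H_1\ge N,H_2,\dots,H_L$, is $\Theta(\min\{\gamma,H_2,\dots,H_L,(\gamma H_1\cdots H_L/N)^{1/(L+1)}\})$. In that setting a single network with binary weights attains the law on every request, without crosstalk, at the cost of factors $N^{o(1)}$ in width and capacity. The upper bounds extend to nonlinear networks with Gaussian stimuli, under a correlation criterion for one hidden layer with linear readout, and under a sensitivity criterion for smooth networks of any depth.

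---

Representations that serve many tasks are economical and speed up learning. They also allow the signal of one task to leak into the response of another. This conflict has been proposed as the reason why people can carry out so few control-dependent tasks together [1–3].

Petri et al. [4] expressed the conflict in terms of graphs. Tasks are edges between stimulus and response dimensions, and tasks can run together if they form an induced matching. They argued that the relevant quantity is the *effective* capacity, the number of tasks that can be performed out of a set chosen by the environment. Their approximate calculation on random graphs indicates that it grows sublinearly with the number of tasks requested, and that at fixed density it does not depend on network size.

Alon et al. [5,6] obtained rigorous results in the same binary model. Every $d$-regular task graph has a perfect matching of which at most a fraction $9/\sqrt d$ can run together. For perfect matchings in specially designed graphs this is tight up to a logarithmic factor.

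These bounds take the wiring of the network to be the task graph itself. This is the *minimal basis set*, with one representation per stimulus dimension. At the other extreme, the *tensor product* gives each task its own representation and has no interference. Normative models compare these two extremes [7], and the range between them has been explored by simulation [3,4]. The underlying question concerns the whole range: how much parallel processing can a given number of representations support? A network might use distributed codes, cancel crosstalk with negative weights, tolerate some interference, or reroute signals through further layers. The graph model excludes all of these, and Petri et al. single out graded, asymmetric interference as an open problem.

Here we answer the question for a class of networks that permits all of them. We prove an upper bound on the effective capacity that holds for every choice of weights and every control policy. We match it by construction for one hidden layer in every regular environment, and for any fixed depth in the environment that contains all tasks.

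## Results

### Gain-controlled networks contain the graph model as a special case

There are $N$ inputs (stimulus dimensions) and $N$ outputs (response dimensions). A *task* $(x,y)$ asks output $y$ to report input $x$. An *environment* $G$ is a set of tasks, viewed as a bipartite graph. It is *complete* if it contains all $N^2$ tasks. A *request* is a nonempty matching $R\subseteq G$, in agreement with the definition of a multitask in [4].

A *network* has $L\ge1$ hidden layers of widths $H_1,\dots,H_L$ and fixed real weight matrices $A_0,\dots,A_L$. After seeing the request, control chooses gains $g_l\in\mathbb R^{H_l}$. The resulting input-output matrix is
$$
W(g)=A_L\,\mathrm{diag}(g_L)\,A_{L-1}\cdots \mathrm{diag}(g_1)\,A_0 . \tag{1}
$$
Related gated linear networks have been used to study learning [8].

Fix a *tolerance* $\kappa\ge1$. Task $(x,y)$ is *performed* at $g$ if
$$
W_{yx}(g)\neq0\qquad\text{and}\qquad \sum_{x'=1}^N W_{yx'}(g)^2\le \kappa\, W_{yx}(g)^2 . \tag{2}
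$$
For independent stimuli of equal variance, this says that the correct stimulus accounts for at least a fraction $1/\kappa$ of the response variance. The case $\kappa=1$ forbids all crosstalk.

A matching is *executable* if all its tasks are performed at a common $g$. Outputs outside the matching are ignored. We write $\alpha_\kappa(R)$ for the size of the largest executable subset of $R$.

The minimal basis set has $L=1$, $A_0=I$ and $A_1$ equal to the adjacency matrix of $G$. At $\kappa=1$ its executable sets are exactly the induced matchings. For a random request, $\mathbb E\,\alpha_\kappa(R)$ therefore extends the graded effective capacity of [4], and $\Pr[\alpha_\kappa(R)=|R|]$ extends their probability of complete success.

### The number of representations bounds capacity for all weights

Let $G$ be $d$-regular. A *random request* of size $\gamma$ is drawn one task at a time, uniformly among the tasks disjoint from those already drawn. We call $\gamma\ge1$ *admissible* if $\gamma\le N/4$, or if $G$ is complete and $\gamma\le N$. Throughout we assume $H_1\ge N$ and set
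$$
\Psi(\gamma)=\Big(\frac{\gamma H_1\cdots H_L}{d}\Big)^{1/(L+1)},\qquad
\Phi(\gamma)=\min\{\gamma,\,H_2,\dots,H_L,\,\Psi(\gamma)\}. \tag{3}
$$
For one hidden layer we write $H=H_1$, so that $\Phi(\gamma)=\min\{\gamma,\sqrt{\gamma H/d}\}$.

**Theorem 1.** *For every network, every $d$-regular environment and every $\kappa\ge1$, a random request $R$ of admissible size $\gamma$ satisfies*
$$
\mathbb E\,\alpha_\kappa(R)\le 11\kappa\,\Phi(\gamma).
$$
*Moreover, $\Pr[\alpha_\kappa(R)\ge k]\le2^{-k}$ for every integer $k\ge10\kappa\Psi(\gamma)$. If $L=1$, then*
$$
\Pr[\alpha_\kappa(R)=\gamma]\le\Big(\frac{45\,\kappa H}{\gamma d}\Big)^{\gamma}. \tag{4}
$$

The weights and gains may have any sign, magnitude and precision. The special case $L=1$, $H=N$, $\kappa=1$ recovers the $O(1/\sqrt d)$ bound of [5] on the fraction of a request that can be guaranteed.

The proof in [5] counts induced matchings by their vertex sets. That count is not available here, because all hidden units may be active together and the gains vary continuously. We instead attach a polynomial in the gains to each executable set. Condition (2) forces these polynomials to span a space of large dimension, while the widths bound that dimension (Sections S1 and S2).

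Theorem 1 gives a rigorous form of the size independence reported in [1,4]. Take $L=1$, and fix the density $\rho=d/N$ and the number $c=H/N$ of representations per stimulus. The graded capacity is then at most $11\kappa\sqrt{c\gamma/\rho}$. Complete success is exponentially unlikely once $\gamma\ge90\kappa c/\rho$. Neither bound involves $N$.

In the complete environment the threshold in (4) has the right order. Give each input $x$ the units $(x,j)$ for $0\le j<\gamma$, with weight $y^j$ to output $y\in\{1,\dots,N\}$. Each column of $W(g)$ then lists the values of an arbitrary polynomial of degree less than $\gamma$. By Lagrange interpolation, these $H=\gamma N$ units execute every request of size $\gamma$.

### The bound is attained without crosstalk

Call a network *binary* if all its weights are 0 or 1. The constructions below also use only the gains 0 and 1.

**Theorem 2.** *Suppose that either $L=1$ and $G$ is $d$-regular, or $L$ is arbitrary and $G$ is complete. For all widths with $H_1\ge N$ and every admissible $\gamma$, some binary network with at most these widths satisfies*
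$$
\mathbb E\,\alpha_1(R)\ge \frac{\Phi(\gamma)}{16L}
$$
*for a random request $R$ of size $\gamma$.*

In these two settings, for fixed $L$ and $\kappa$, the optimal effective capacity is therefore $\Theta(\Phi)$. Distributed codes, negative weights, graded gains and tolerance of crosstalk together improve it by at most a constant factor.

For one hidden layer, let $S=Nd/H$ be the number of tasks per representation. It ranges from $S=1$ for the tensor product to $S=d$ for the minimal basis set. When $\gamma$ is proportional to $N$, the best achievable fraction of requested tasks is $\Theta(S^{-1/2})$. This is the same in every regular environment.

### A single network can serve every request

The networks of Theorem 2 are tuned to one value of $\gamma$ and may neglect most tasks entirely. One might expect a network that must serve all tasks to do far worse. Indeed, in the complete environment the minimal basis set has $\alpha_1(R)=1$ for every request. Our next result shows that a subpolynomial amount of redundancy removes this obstacle.

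For a request $R$, let $\Delta(R)$ be the average degree of the subgraph of $G$ induced by the inputs and outputs of $R$. Thus $1\le\Delta(R)\le|R|$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $N\ge2$ and $L\le N$, with $\Lambda=\sqrt L\,\exp(C\sqrt{\log N})$.*

*(a) Let $L=1$ and $H\ge N$. For every environment, regular or not, there is a binary network with at most $\Lambda H$ hidden units such that every request satisfies*
$$
\alpha_1(R)\ge\frac{|R|}{\Lambda}\,\min\Big\{1,\sqrt{\frac{H}{N\Delta(R)}}\Big\}.
$$

*(b) Let $G$ be complete and $H_1\ge N$. There is a binary network with widths at most $\Lambda H_1,\dots,\Lambda H_L$ such that every request satisfies*
$$
\alpha_1(R)\ge\Phi(|R|)/\Lambda .
$$

By Theorem 1, part (b) is optimal up to a factor $11\Lambda^2$ at every request size simultaneously. For fixed $L$ this factor is $N^{o(1)}$. Requests chosen by an adversary thus have the same capacity exponents as random ones. For example, one layer of $N^{1+o(1)}$ units can perform $\sqrt\gamma/N^{o(1)}$ tasks out of any request of size $\gamma$.

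Part (a) matches Theorem 1 in the same sense on random requests in every regular environment. By (S5) below, $\Delta(R)\le1+18\gamma d/N$ with probability at least $1/2$. In that event (a) gives $\alpha_1(R)\ge\Phi(\gamma)/(5\Lambda)$.

### Depth increases capacity when control selects the route

Consider the complete environment at full load, $\gamma=N$, with $L$ layers of equal width $H\ge N$. Then
$$
\Phi(N)=\min\{N,\;H^{L/(L+1)}\}.
$$
With one hidden layer the optimal capacity is of order $\min\{N,\sqrt H\}$. Performing a constant fraction of the request then takes a number of units of order $N^2$, as in the tensor product, however the weights are chosen. At fixed depth $L$, width of order $N^{1+1/L}$ is necessary and sufficient. The same exponent was found by Pippenger and Yao [9] for switching networks that realize permutations by disjoint paths. Theorem 1 shows that it survives superposition, cancellation and crosstalk.

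Interference is expected to compound with depth when each task is tied to a prescribed path [4,5]. Our result is consistent with this, because here a task prescribes only its endpoints.

Equation (3) also covers narrow layers. If $L=2$ and $H_1=N$, the first layer can act as an attentional filter on the stimuli. The optimal capacity in the complete environment is then of order $\min\{\gamma,H_2,(\gamma H_2)^{1/3}\}$, with no dependence on $N$.

### Relaxing the linearity assumption

The networks simulated in [4] have logistic units, and the task layer shifts their biases. We allow control to do more. It may choose the activation function of every unit separately, provided the weights stay fixed (see Methods). Let $f_y(\xi)$ be the response of output $y$ to a standard Gaussian stimulus $\xi\in\mathbb R^N$.

**Theorem 4.** *Let $0<s\le1$, let $R$ be a request, and fix any control setting of a nonlinear network. Let $\alpha_\kappa$ refer to the network (1) with the same weights.*

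*(a) Suppose that $L=1$, the outputs are linear, and the hidden activities are square integrable. Then at most $\alpha_{1/s}(R)$ tasks $(x,y)\in R$ satisfy*
$$
\mathrm{Cov}(f_y,\xi_x)^2\ge s\,\mathrm{Var}(f_y)>0 .
$$

*(b) Suppose that $L$ is arbitrary and all activation functions have bounded continuous derivatives. Then at most $(4/s)\,\alpha_{4/s}(R)$ tasks $(x,y)\in R$ satisfy*
$$
\mathrm{Cov}(f_y,\xi_x)^2\ge s\,\mathbb E\|\nabla f_y\|^2>0 .
$$

In the setting of Theorem 1, the expected numbers of such tasks are therefore at most $11\Phi/s$ and $176\Phi/s^2$, under any control policy. The criterion in (b) holds with constant $s$ whenever a response has a bounded Lipschitz constant and its covariance with its stimulus is bounded away from zero.

## Discussion

The limit found in the graph model does not depend on binary wiring or on all-or-none interference. It holds for every network of the form (1), and hence for any such network that a learning rule could produce. For one hidden layer, the topology of a regular task graph affects the optimum only through its degree, up to a constant factor. The limiting resource is the number of units on which control can act separately.

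Our proofs draw on several earlier ideas. The first-moment argument follows Alon et al. [5]. The count of executable sets combines the dimension argument of Rónyai, Babai and Ganapathy for zero patterns [10] with a standard trace inequality for rank [11]. The later layers of our networks use the digit-by-digit routing of delta networks [12].

The first layer in Theorem 3 uses the sphere geometry of Behrend [13], in the tradition of Ruzsa and Szemerédi [14]. Alon, Moitra and Sudakov [15] used such geometry to split a complete bipartite graph into a few channels with large induced matchings, for a communication problem of Birk, Linial and Meshulam [16]. Their aim is to transmit all $N^2$ messages. A decomposition of that kind gives no guarantee for an individual request, which may meet each induced matching only once. We obtain a guarantee by hashing inputs and outputs onto smaller copies of the geometry, one for each scale.

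Several questions remain. We do not know how far the factor $\Lambda$ can be reduced. For $L\ge2$ we have shown tightness only in the complete environment. Theorem 4 assumes Gaussian stimuli and does not cover the one-hot stimuli simulated in [4]. Finally, we measure sharing by the number of representations and do not model learning. Equation (3) supplies the processing side of the tradeoff studied in [3,7], but whether training finds networks that attain it is open.

## Methods

**Random requests.** If $\gamma\le N/4$, each task drawn excludes at most $2d$ tasks, so at least $Nd/2$ remain available at every step. In the complete environment the procedure gives a uniformly random matching of size $\gamma$, for every $\gamma\le N$.

**Nonlinear networks.** We set $u^0=\xi$ and $u^l_h=\sigma_{l,h}\big((A_{l-1}u^{l-1})_h\big)$ for $1\le l\le L$. The responses are $f_y=\sigma_y\big((A_Lu^L)_y\big)$. A control setting is a choice of all the scalar functions $\sigma_{l,h}$ and $\sigma_y$. The outputs are linear if every $\sigma_y$ is the identity.

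**Standard inequalities.** We write $[n]=\{1,\dots,n\}$ and use $\binom nk\le(en/k)^k$. We also use McDiarmid's inequality [17]: if $X$ is a function of $\gamma$ independent variables, and changing any one of them changes $X$ by at most 1, then $\Pr[X\le\mathbb EX-t]\le e^{-2t^2/\gamma}$.

---

# Supplemental Materials

## S1. Counting executable task sets

**Lemma 1.** *Let $Q$ be a real $n\times n$ matrix with unit diagonal, in which every row has squared norm at most $B$. Then $n\le B\,\mathrm{rank}\,Q$.*

*Proof.* The trace is at most the sum of the singular values. By Cauchy–Schwarz,
$$
n^2=(\mathrm{tr}\,Q)^2\le \mathrm{rank}(Q)\sum_{i,j}Q_{ij}^2\le \mathrm{rank}(Q)\,nB. \qquad\square
$$

**Lemma 2.** *Fix a network, a tolerance $\kappa$ and a set $T$ of $k\ge1$ outputs. The number of executable matchings with output set $T$ is at most*
$$
\kappa^k\prod_{l=1}^L\binom{H_l+k}{k}.
$$
*There are none if $k>\kappa H_l$ for some $l$.*

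*Proof.* Regard these matchings as a family $\mathcal F$ of maps $T\to[N]$. For any map $\tau:T\to[N]$ define the polynomial
$$
\mu_\tau(g)=\prod_{y\in T}W_{y,\tau(y)}(g).
$$
Each entry of $W$ is linear in each block of variables $g_l$. Hence $\mu_\tau$ has degree at most $k$ in each block. Such polynomials form a space of dimension $D=\prod_l\binom{H_l+k}{k}$.

For each $\pi\in\mathcal F$ choose gains $g^\pi$ at which all tasks of $\pi$ are performed. Then $\mu_\pi(g^\pi)\ne0$, and we can define
$$
Q_{\pi\tau}=\frac{\mu_\tau(g^\pi)}{\mu_\pi(g^\pi)}\qquad(\pi,\tau\in\mathcal F).
$$
This matrix has unit diagonal. Its columns are the images of the polynomials $\mu_\tau$ under a single linear map, so its rank is at most $D$. Extending the sum from $\mathcal F$ to all maps $\tau$ and applying (2) gives
$$
\sum_{\tau\in\mathcal F}Q_{\pi\tau}^2\le\prod_{y\in T}\frac{\sum_xW_{yx}(g^\pi)^2}{W_{y,\pi(y)}(g^\pi)^2}\le\kappa^k .
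$$
Lemma 1 now gives $|\mathcal F|\le\kappa^kD$.

For the last claim, take $\pi\in\mathcal F$ and consider the $k\times k$ matrix with entries $W_{y,\pi(y')}(g^\pi)/W_{y,\pi(y)}(g^\pi)$, for $y,y'\in T$. It has unit diagonal, squared row norms at most $\kappa$, and rank at most $H_l$. Lemma 1 gives $k\le\kappa H_l$. $\square$

## S2. Upper bound on the expected performance

*Proof of Theorem 1.* We first show that every fixed matching $F\subseteq G$ of size $k$ satisfies
$$
\Pr[F\subseteq R]\le\Big(\frac{3\gamma}{Nd}\Big)^k. \tag{S1}
$$
Suppose $\gamma\le N/4$. There are at most $\gamma^k$ ways to assign the tasks of $F$ to steps of the sampling procedure. Each assignment occurs with probability at most $(2/(Nd))^k$, which gives (S1).

Suppose instead that $G$ is complete. The probability is then $(\gamma)_k/((N)_k)^2$, where $(n)_k=n(n-1)\cdots(n-k+1)$. We have $(\gamma)_k/(N)_k\le(\gamma/N)^k$ and $(N)_k\ge(N!)^{k/N}\ge(N/e)^k$. This again gives (S1).

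Subsets of executable sets are executable. We may therefore take a union bound over the executable matchings of size exactly $k$. There are $\binom Nk$ output sets, so Lemma 2 and (S1) give
$$
\Pr[\alpha_\kappa(R)\ge k]\le\Bigg[\frac{3e\kappa\gamma}{dk}\prod_{l=1}^L\frac{e(H_l+k)}{k}\Bigg]^k. \tag{S2}
$$
For $L=1$ and $k=\gamma\le H$, the bracket is at most $6e^2\kappa H/(\gamma d)$. Since $6e^2<45$, this proves (4).

In general, Lemma 2 shows that the probability is zero unless $k\le\kappa H_l$ for all $l$. In the remaining case $H_l+k\le2\kappa H_l$, so the bracket is at most
$$
\frac32\Big(\frac{2e\kappa\Psi}{k}\Big)^{L+1}.
$$
For $k\ge10\kappa\Psi$ this is at most $\frac32(e/5)^2<\frac12$, which proves the tail bound.

Since $H_1\ge N\ge d$, we have $\Psi\ge1$. Summing the tail bound gives $\mathbb E\,\alpha_\kappa(R)\le10\kappa\Psi+1\le11\kappa\Psi$. We also always have $\alpha_\kappa(R)\le\gamma$ and $\alpha_\kappa(R)\le\kappa H_l$. Hence $\mathbb E\,\alpha_\kappa(R)\le11\kappa\Phi$. $\square$

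## S3. Construction of routing modules

In Sections S3–S5, either $L=1$ or $G$ is complete.

**Switches.** Let $\mathcal P$ be a set of $K$ *positions*. A *switch* consists of disjoint subsets $C_1,\dots,C_\nu$ of $\mathcal P\times\mathcal P$, called *channels*. Each channel is partitioned into *classes* with the following property:

(∗) If $(p_1,p_1')$ and $(p_2,p_2')$ lie in one class of $C_r$, and $(p_1,p_2')\in C_r$, then $(p_1,p_1')=(p_2,p_2')$.

Let $J$ be the total number of classes, and let $\eta$ be the fraction of $\mathcal P\times\mathcal P$ covered by the channels. We use two switches.

The *diagonal switch* has one channel and one class, namely $\{(p,p):p\in\mathcal P\}$. It has $\nu=J=1$ and $\eta=1/K$.

The *spherical switch* has $\mathcal P=[q]^n$. The channel of $(p,p')$ is determined by $\|p-p'\|^2$, and its class within that channel by $p+p'$. Thus
$$
\eta=1,\qquad \nu\le nq^2,\qquad J\le2^nK\nu. \tag{S3}
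$$
To verify (∗), put $v_i=p_i-p_i'$. Since $p_1+p_1'=p_2+p_2'$, we have $p_1-p_2'=(v_1+v_2)/2$. The hypothesis of (∗) says that $v_1$, $v_2$ and their midpoint have equal norms. The parallelogram law forces $v_1=v_2$, so the two pairs coincide.

**Modules.** Fix a switch and positive integers $b_1,\dots,b_L$, and put $b=b_1\cdots b_L$. A *line* is an element
$$
(p,a_1,\dots,a_L)\in\mathcal P\times[b_1]\times\dots\times[b_L],
$$
and $a_l$ is its $l$-th *digit*. Give every input and every output $v$ an independent, uniformly random line $(p(v),a_1(v),\dots,a_L(v))$ as its *label*. The module is wired as follows.

- Layer 1 has a unit $(x,r,u)$ for each input $x$, channel $r$ and $u\in[b_1]$. This unit reads only input $x$, with weight 1. It *drives* all lines $(p',u,a_2(x),\dots,a_L(x))$ with $(p(x),p')\in C_r$.
- Layer $l\ge2$ has a unit $(\lambda,\lambda')$ for each ordered pair of lines that agree except possibly in digit $l$. This unit *listens* to $\lambda$ and drives $\lambda'$.
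- Each output listens to its own label.

A hidden unit is joined, with weight 1, to each unit of the next layer that listens to a line it drives. When $L=1$, we omit the connection from $(x,r,u)$ to $y$ if $(x,y)\notin G$. All other weights are 0. The first layer has $N\nu b_1$ units, and layer $l\ge2$ has $Kbb_l$ units.

**Routes and clashes.** A task $t=(x,y)$ is *covered* if $(p(x),p(y))$ lies in some channel $C_r$. Its *class* is then the class of that pair. Put
$$
\lambda_l(t)=\big(p(y),\,a_1(y),\dots,a_l(y),\,a_{l+1}(x),\dots,a_L(x)\big).
$$
The *route* of $t$ consists of the unit $(x,r,a_1(y))$ and the units $(\lambda_{l-1}(t),\lambda_l(t))$ for $2\le l\le L$. Its unit in layer $l$ drives $\lambda_l(t)$, and $\lambda_L(t)$ is the label of $y$. The route is therefore a path from $x$ to $y$.

An ordered pair of distinct covered tasks $t=(x,y)$ and $t'=(x',y')$ of a request is a *clash* if all of the following hold:

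- $(x,y')\in G$;
- $p(x)=p(x')$ and $p(y)=p(y')$;
- $\lambda_l(t)=\lambda_l(t')$ for some $l$.

**Lemma 3.** *Let $F$ be a subset of a request. Suppose its tasks are covered, lie in one class and contain no clash. Then $F$ is executable with $\kappa=1$.*

*Proof.* Give gain 1 to the units on the routes of $F$, and gain 0 to all others. Let $C_r$ be the common channel. Suppose that the layer-$l$ unit of $t=(x,y)\in F$ is joined to the next unit of $t'=(x',y')\in F$, where for $l=L$ the next unit means the output $y'$. We show that $t=t'$.

That next unit listens to $\lambda_l(t')$, so the unit of $t$ drives this line. Hence $\lambda_l(t)$ and $\lambda_l(t')$ have the same digits. We also have $(p(x),p(y'))\in C_r$. For $l=1$ this follows from the definition of the lines driven. For $l\ge2$ it follows because $p(y')=p(y)$.

By (∗), $p(x)=p(x')$ and $p(y)=p(y')$, and so $\lambda_l(t)=\lambda_l(t')$. Finally $(x,y')\in G$, either because $G$ is complete or because $L=1$ and the connection was not omitted. Since $F$ has no clash, $t=t'$.

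Tracing backwards from $y'$, the only path through active units is therefore the route of $t'$. Row $y'$ of $W(g)$ has a 1 in column $x'$ and zeros elsewhere. $\square$

**Lemma 4.** *Let $R$ be a fixed request of size $\gamma$. Let $X$ be the largest size of a set of covered tasks of $R$ that contains no clash. Over the random labels,*
$$
\mathbb EX\ge\eta\gamma\Big(1-\frac{L(\Delta(R)-1)}{K^2b}\Big). \tag{S4}
$$

*Proof.* The expected number of covered tasks is $\eta\gamma$. Exactly $\gamma(\Delta(R)-1)$ ordered pairs of distinct tasks $t,t'\in R$ have $(x,y')\in G$. Since $R$ is a matching, the four labels involved in such a pair are independent.

The task $t$ is covered with probability $\eta$. Given its labels, the positions of $t'$ agree with those of $t$ with probability $K^{-2}$. Independently of this, for each $l$ the digits of $\lambda_l(t')$ agree with those of $\lambda_l(t)$ with probability $1/b$. The pair is therefore a clash with probability at most $\eta L/(K^2b)$. Deleting one task from each clash proves (S4). $\square$

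**Parameters for the complete environment.** Call a power of two $k\le\min\{N,H_2,\dots,H_L\}$ a *scale*, including $k=1$. Given a scale, let $\beta_1$ be the largest power of two not exceeding $H_1/N$. For $l\ge2$, let $\beta_l$ be the largest power of two not exceeding $H_l/k$. Choose powers of two $b_l$ with $1\le b_l\le\beta_l$ and product
$$
b=\min\{k,\beta_1\cdots\beta_L\},
$$
and put $\gamma_k=k^2/b$. Note that $Nb_1\le H_1$ and that $kb_l\le H_l$ for $l\ge2$.

**Lemma 5.** *In the complete environment, for each $\gamma\in[N]$ there is a scale $k\ge\Phi(\gamma)/4$ with $\gamma_k\le\gamma$.*

*Proof.* Let $k$ be the largest power of two not exceeding $\max\{1,\Phi/2\}$. It is a scale, and $k\ge\Phi/4$. If $b=k$, then $\gamma_k=k\le\gamma$.

Otherwise $k\ge2$, so $k\le\Psi/2$. In this case $b=\beta_1\cdots\beta_L\ge2^{-L}H_1\cdots H_L/(Nk^{L-1})$. Hence
$$
\gamma_k\le\frac{2^LNk^{L+1}}{H_1\cdots H_L}=2^L\gamma\Big(\frac k\Psi\Big)^{L+1}\le\gamma. \qquad\square
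$$

## S4. Attaining the bound on random requests

*Proof of Theorem 2.* We use one module with the diagonal switch. It has a single class, so $\alpha_1(R)\ge X$ by Lemma 3. It suffices to bound the expectation over both the request and the labels, since some fixed labeling does at least as well as the average.

*One hidden layer.* In a $d$-regular environment, at most $Nd\cdot d^2$ ordered pairs of disjoint tasks $(x,y),(x',y')$ have $(x,y')\in G$. By (S1), each such pair lies in $R$ with probability at most $9\gamma^2/(Nd)^2$. Therefore
$$
\mathbb E[\Delta(R)-1]\le9\gamma d/N. \tag{S5}
$$
Take $b=\lfloor H/N\rfloor\ge H/(2N)$ and $K=\lceil6\sqrt{\gamma d/H}\rceil$. The module has $Nb\le H$ units, and $K^2b\ge18\gamma d/N$. By (S4) and (S5), $\mathbb EX\ge\gamma/(2K)$. Since $K\le7\max\{1,\sqrt{\gamma d/H}\}$, this is at least $\Phi/14$.

*Complete environment.* Take the scale $k$ of Lemma 5, its parameters $b_l$, and $K=k/b$. The widths are $Nb_1\le H_1$ and $kb_l\le H_l$, and $K^2b=\gamma_k$.

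Let $R'$ consist of the first $\gamma'=\lceil\gamma_k/(2L)\rceil\le\gamma$ tasks of $R$. Then $\Delta(R')-1=\gamma'-1\le\gamma_k/(2L)$. Applying (S4) to $R'$ gives
$$
\mathbb E\,\alpha_1(R)\ge\frac{\gamma'}{2K}\ge\frac{k}{4L}\ge\frac{\Phi}{16L}. \qquad\square
$$

## S5. Attaining the bound on every request

A *bank* consists of $m=\lceil24\ln N\rceil$ modules with the same spherical switch and the same $b_l$, but with separate labelings. The modules are placed side by side and share only the inputs and outputs. Any module can be used alone by giving gain 0 to all units of the others.

**Lemma 6.** *The labelings in a bank can be chosen so that every request with $2L(\Delta(R)-1)\le K^2b$ has $\alpha_1(R)\ge|R|/(4J)$.*

*Proof.* Choose the labelings independently, and fix such a request, of size $\gamma$. In each module $\mathbb EX\ge\gamma/2$, by (S4).

The variable $X$ is a function of $\gamma$ independent variables, namely the pairs of labels of the $\gamma$ tasks. Changing the labels of one task affects only clashes that involve that task, so it changes $X$ by at most 1. McDiarmid's inequality gives $\Pr[X<\gamma/4]\le e^{-\gamma/8}$. The probability that $X<\gamma/4$ in all $m$ modules is thus at most $N^{-3\gamma}$.

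There are at most $N^{2\gamma}$ requests of size $\gamma$, and $\sum_{\gamma=1}^NN^{-\gamma}<1$. Hence for some choice of labelings, every request in question has a clash-free subset of size at least $\gamma/4$ in some module. One of the $J$ classes contains at least $\gamma/(4J)$ of these tasks, and Lemma 3 applies to them. $\square$

*Proof of Theorem 3.* Given a real number $K_0$ with $1\le K_0\le2N^2$, take the spherical switch with
$$
n=\lceil\sqrt{\log_2N}\rceil,\qquad q=\lceil K_0^{1/n}\rceil .
$$
Then $K_0\le K=q^n\le2^nK_0$ and $q\le4^{n+1}$. By (S3), there is $\omega=\exp(O(\sqrt{\log N}))$, independent of $K_0$ and $L$, such that
$$
K_0\le K\le\omega K_0,\qquad \nu\le\omega,\qquad J\le\omega K_0 .
$$

(a) Put $b=\lfloor H/N\rfloor$. For each power of two $D\le2N$, include a bank from Lemma 6 with $K_0=\max\{1,\sqrt{2D/b}\}$. There are $O(\log^2N)$ modules in total, each with at most $\omega H$ units.

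Given a request $R$, choose $D$ with $\Delta(R)\le D<2\Delta(R)$. Then $K^2b\ge2D$, so Lemma 6 gives $\alpha_1(R)\ge|R|/(4\omega K_0)$. Since $b\ge H/(2N)$, we have $K_0\le\max\{1,\sqrt{8N\Delta(R)/H}\}$. This proves (a) when $C$ is large enough.

(b) For each scale $k$, include a bank from Lemma 6 with the parameters $b_l$ of that scale and with $K_0=\sqrt{2L}\,k/b$. Since $L\le N$, we have $1\le K_0\le2N^2$. There are again $O(\log^2N)$ modules. Each has at most $\omega H_1$ units in layer 1, and $Kbb_l\le\omega\sqrt{2L}\,H_l$ units in layer $l\ge2$.

Given a request $R$, take the scale $k$ of Lemma 5 and a subset $R'\subseteq R$ of size $\gamma_k$. Then $K^2b\ge2L\gamma_k=2L\Delta(R')$. Lemma 6 gives
$$
\alpha_1(R)\ge\frac{\gamma_k}{4\omega K_0}=\frac{k}{4\omega\sqrt{2L}}\ge\frac{\Phi(|R|)}{16\,\omega\sqrt{2L}} .
$$
This proves (b) when $C$ is large enough. $\square$

## S6. Extension to nonlinear networks

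*Proof of Theorem 4.* (a) Let $w_h$ be row $h$ of $A_0$. The component of $\xi$ orthogonal to $w_h$ has mean zero and is independent of $\langle w_h,\xi\rangle$. Hence
$$
\mathbb E\big[\sigma_{1,h}(\langle w_h,\xi\rangle)\,\xi\big]=g_hw_h
$$
for some real number $g_h$. With these gains, $\mathrm{Cov}(f_y,\xi_x)=W_{yx}(g)$ for all $x$ and $y$.

The coordinates of $\xi$ are orthonormal and have mean zero. For a task that meets the criterion, Bessel's inequality therefore gives
$$
\sum_{x'}W_{yx'}(g)^2\le\mathrm{Var}(f_y)\le W_{yx}(g)^2/s,
$$
and $W_{yx}(g)\ne0$. All such tasks are thus performed at $g$ with tolerance $1/s$.

(b) For each stimulus $\xi$, let $g(\xi)$ list the derivatives of the hidden activation functions at their current arguments. By the chain rule, $\nabla f_y(\xi)$ is a scalar multiple of row $y$ of $W(g(\xi))$.

Let $t=(x,y)$ meet the criterion. Let $E_t$ be the event that $t$ is performed at $g(\xi)$ with tolerance $4/s$. Outside $E_t$ we have $|\partial_xf_y|\le\frac{\sqrt s}{2}\|\nabla f_y\|$.

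The function $f_y$ is continuously differentiable and Lipschitz, so Gaussian integration by parts gives $\mathrm{Cov}(f_y,\xi_x)=\mathbb E\,\partial_xf_y$. Put $V=(\mathbb E\|\nabla f_y\|^2)^{1/2}>0$. Splitting the expectation according to $E_t$ and applying Cauchy–Schwarz gives
$$
\sqrt s\,V\le\mathbb E|\partial_xf_y|\le\sqrt{\Pr[E_t]}\,V+\frac{\sqrt s}{2}\,V .
$$
Hence $\Pr[E_t]\ge s/4$.

If $k$ tasks meet the criterion, then some stimulus $\xi$ lies in at least $sk/4$ of the events $E_t$. The corresponding tasks are all performed at $g(\xi)$. Therefore $sk/4\le\alpha_{4/s}(R)$. $\square$
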